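# ANTI-BLOCKING PAIRS WITH FEW FRACTIONAL ROWS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A$ be a $(0,1)$-matrix without zero columns, and let $B$ consist of the essential rows of its anti-blocker. Let $m$ be the number of rows of $B$ that are not $(0,1)$-vectors. Fulkerson's pluperfect theorem says that if $m=0$, then the covering programs of both $A$ and $B$ have integer optimal solutions for every integer demand vector.

We extend this theorem to every $m$. For $A$, the integer optimum equals the rounded-up fractional optimum when $m\le 3$, and exceeds it by at most $7\log_2^2(2m)$ for every $m\ge1$. For $B$, the integer optimum exceeds the fractional optimum by at most $m-1$ when $m\geq 1$. These bounds do not depend on the size of the matrices or of the demands.

Examples show that rounding up can fail for $A$ when $m=4$, and that with at most $m$ fractional rows the losses can reach $\lfloor\log_7 m\rfloor$ for $A$ and $\lfloor m/2\rfloor$ for $B$. Thus the worst loss is of order $m$ for $B$, and lies between the orders $\log m$ and $\log^2 m$ for $A$.

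## 1. INTRODUCTION

Fulkerson [9] showed that a covering problem with a $(0,1)$-matrix can be solved in integers, at no extra cost, when the anti-blocking matrix is also a $(0,1)$-matrix. This paper determines how much of that conclusion survives when the anti-blocker has fractional rows.

Let $M$ be a nonnegative matrix with $n$ columns, none of them zero. Throughout, $w$ is a nonnegative integer $n$-vector, and logarithms are to base 2 unless another base is shown. Write $\tau_M^*(w)$ for the value of the linear program

$$
yM\ge w,\qquad y\ge0,\qquad \min\ \mathbf 1\cdot y, \tag{1.1}
$$

and $\tau_M(w)$ for its value when $y$ is required to be an integer vector.

Fix a $(0,1)$-matrix $A$ without zero columns. Let $B$ be its anti-blocking matrix, with essential rows only. That is, the rows of $B$ are those extreme points of $\{x\ge0: Ax\le\mathbf 1\}$ that are not dominated by a convex combination of the others. Call a row of $B$ *fractional* if it is not a $(0,1)$-vector, and let $m$ be the number of fractional rows. Theorem 4.1 of [9] states that $\tau_A=\tau_A^*$ if and only if $m=0$, and that in this case also $\tau_B=\tau_B^*$.

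Our main result (Theorem 4.1) is that, for $m\ge1$,

$$
\tau_A(w)\le\lceil\tau_A^*(w)\rceil+7\log^2(2m). \tag{1.2}
$$

Nothing is assumed about the entries of the fractional rows or about the number of $(0,1)$-rows. For small $m$ there is no loss beyond rounding (Theorem 3.1):

$$
\tau_A(w)=\lceil\tau_A^*(w)\rceil\qquad\text{if } m\le3. \tag{1.3}
$$

For the reversed pair we prove (Theorem 5.1)

$$
\tau_B(w)\le\tau_B^*(w)+\max\{m-1,0\}. \tag{1.4}
$$

When $m=0$, the number $\tau_A^*(w)$ is an integer, so (1.3) and (1.4) give Fulkerson's two equalities. The examples of Sec. 6 show that (1.3) is false for $m=4$, that (1.4) has the right order of growth, and that the last term of (1.2) cannot be made $o(\log m)$. We do not close the gap between $\log m$ and $\log^2m$.

The case $m=0$ is well understood. Lovász [12] and Chvátal [6] identified it with perfect graphs, whose forbidden subgraphs were determined in [5]. Cook, Fonlupt and Schrijver [7] and O'Shea and Sebő [15] strengthened Fulkerson's conclusion under the same hypothesis.

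For $m>0$, the closest earlier work known to us is that of Shepherd [17] on near-perfect graphs. There the only fractional row is a multiple of $\mathbf 1$, and Shepherd characterizes these graphs by a weighted coloring formula. The equality in (1.3) is the integer round-up property of Baum and Trotter [2]. It has been established for several particular classes of graphs; see Benchetrit [3]. For h-perfect graphs and $w=\mathbf 1$, a constant additive loss was proved in [4] and reduced in [14].

For an arbitrary $A$, the standard bounds are a factor $1+\ln n$ [13] and an additive term $n$, obtained by rounding a basic solution. Polylogarithmic additive bounds are known for bin packing and related problems with ordered items [8, 10, 11]. We know of no earlier bound for general $A$ that depends on $m$ alone.

Our proof of (1.2) repeats Fulkerson's reduction step, choosing each row by means of an exponential potential. Such potentials are standard in derandomized rounding [16, 18], and the division into phases that halve the optimum follows Karmarkar and Karp [11]. The point of the combination is that Fulkerson's step handles all the $(0,1)$-rows exactly, so that only the fractional rows enter the exponential sum.

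## 2. THE REDUCTION STEP

Let $\mathcal S$ be the set of $(0,1)$-vectors dominated by some row of $A$, and let $P$ be the convex hull of $\mathcal S$. We use the following facts from [9, Theorems 2.1, 2.3 and 3.1]:

$$
P=\{x\ge0: Bx\le\mathbf 1\}, \tag{2.1}
$$

$$
\tau_A^*(w)=\max_{b}\ b\cdot w,\qquad \tau_B^*(w)=\max_{a\in\mathcal S}\ a\cdot w. \tag{2.2}
$$

Here and below, $b$ ranges over the rows of $B$.

In particular $0\le b\cdot a\le1$ for all $a\in\mathcal S$. Since $P$ lies in the unit cube, its integer points are exactly the members of $\mathcal S$. Hence $\tau_A^*(w)\le1$ implies $w\in\mathcal S$. If $a\in\mathcal S$ and $a\le w$, then $\tau_A(w)\le1+\tau_A(w-a)$. We shall therefore build covers by subtracting members of $\mathcal S$ from $w$ one at a time.

The first lemma is Fulkerson's step, put in the language of probability.

**LEMMA 2.1.** *Let $t$ be a positive integer with $\tau_A^*(w)\le t$. There is a random vector $a$, with values in $\mathcal S$ and mean $w/t$, such that always $a\le w$ and*

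$$
b\cdot(w-a)\le t-1\quad\text{for every $(0,1)$-row } b.
$$

*Proof.* By (2.1) and (2.2), $w/t$ belongs to $P$. Write it as a convex combination of members of $\mathcal S$ with positive coefficients, and use the coefficients as probabilities. Each of these members vanishes wherever $w$ does, so $a\le w$.

Let $b$ be a $(0,1)$-row. Then $b\cdot w$ is an integer, and there is nothing to prove unless it equals $t$. In that case $b\cdot a$ has mean 1 and never exceeds 1. Thus it always equals 1. ∎

We shall twice use Markov's inequality in the following strict form. If $X\ge0$ has positive mean and $c>0$, then $\Pr(X>c)<\mathbb E X/c$.

**LEMMA 2.2.** *Let $t$ be a positive integer with $\tau_A^*(w)\le t$. Suppose at most $t$ fractional rows satisfy $b\cdot w<t$, as is the case if $m\le t$. Then some $a\in\mathcal S$ satisfies $a\le w$ and $\tau_A^*(w-a)\le t-1$.*

*Proof.* Take $a$ from Lemma 2.1. For a fractional row $b$, put $s=t-b\cdot w$. The nonnegative variable $1-b\cdot a$ has mean $s/t$, and $b\cdot(w-a)>t-1$ exactly when this variable exceeds $s$. That event has probability 0 if $s=0$, and probability less than $1/t$ if $s>0$. Hence, with positive probability, it occurs for no fractional row. ∎

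## 3. THE ROUND-UP EQUALITY

Lemma 2.2 already gives (1.3) when $m\le2$. A third fractional row requires a geometric argument.

**THEOREM 3.1.** *If $m\le3$, then $\tau_A(w)=\lceil\tau_A^*(w)\rceil$ for every $w$.*

*Proof.* We show $\tau_A(w)\le t$ by induction on $t=\lceil\tau_A^*(w)\rceil$. The case $t\le1$ was noted in Sec. 2. Lemma 2.2 supplies the inductive step, except when $t=2$ and there are three fractional rows $b^1,b^2,b^3$ with

$$
s_i=2-b^i\cdot w>0,\qquad i=1,2,3.
$$

In this case let $K=\{x\in P: w-x\in P\}$. This polytope contains $w/2$. An integer point of $K$ expresses $w$ as a sum of two members of $\mathcal S$, so suppose that $K$ has no integer point. Put

$$
\theta_i(x)=\frac{1-b^i\cdot x}{s_i},\qquad\text{so that}\qquad\theta_i(w-x)=1-\theta_i(x).
$$

The components of $w$ are 0, 1 or 2. Let $C$ be the set of $x\in[0,1]^n$ such that

- $x_v=0$ whenever $w_v=0$;
- $x_v=1$ whenever $w_v=2$;
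- $b\cdot x=1$ for every $(0,1)$-row $b$ with $b\cdot w=2$.

Then $K\subseteq C$, and $C$ is invariant under $x\mapsto w-x$. Every $x\in C$ satisfies $x\le w$, and hence $b\cdot x\le1$ for every $(0,1)$-row. Consequently $K=K^+\cap K^-$, where

$$
\begin{aligned}
K^+&=C\cap P=\{x\in C:\theta_i(x)\ge0,\ i=1,2,3\},\\
K^-&=w-K^+=\{x\in C:\theta_i(x)\le1,\ i=1,2,3\}.
\end{aligned}
$$

The set $K^+$ is obtained from $P$ by imposing equality in valid inequalities. It is therefore a nonempty face of $P$, and both $K^+$ and $K^-$ have integer vertices.

Each equation $b\cdot x=1$ in the definition of $C$ either follows from the first two conditions or reads $x_u+x_v=1$, with $w_u=w_v=1$. Since $C$ contains an integer point, these pairs $uv$ form a bipartite graph on $\{v:w_v=1\}$. Each component of that graph contributes one free parameter in $[0,1]$. Thus $C$ is affinely isomorphic to a cube, and its vertices are its integer points.

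We claim that

$$
1<\theta_1(x)+\theta_2(x)+\theta_3(x)<2\qquad\text{for all }x\in K. \tag{3.1}
$$

Write $x$ as the mean of a random vertex $a$ of $K^+$. The event $\theta_i(a)>1$ has probability 0 if $\theta_i(x)=0$, and probability less than $\theta_i(x)$ otherwise. If the sum in (3.1) were at most 1, some $a$ would avoid all three events and would be an integer point of $K$. This proves the first inequality. Applying it to $w-x$ gives the second.

By (3.1), at any point of $K$ at most one of the $\theta_i$ equals 0 and at most one equals 1. Let $p$ be a vertex of $K$. Let $D$ be the face of $C$ containing $p$ in its relative interior, and let $d=\dim D$. At least $d$ of the six inequalities $0\le\theta_i\le1$ must be tight at $p$, so $d\le2$.

At most one of the inequalities $\theta_i\ge0$ is tight at $p$. Hence $D\cap K^+$ has dimension $d$. Being a face of $K^+$, it has integer vertices, so it contains at least $d+1$ of the $2^d$ vertices of $D$. The same holds for $D\cap K^-$. Since $2(d+1)>2^d$ for $d\le2$, some vertex of $D$ lies in both. This vertex is an integer point of $K$, a contradiction. ∎

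## 4. THE ADDITIVE BOUND

We now allow any number of fractional rows. The following statement is somewhat sharper than (1.2).

**THEOREM 4.1.** *Let $m\ge1$ and $w\ne0$, and put $t=\lceil\tau_A^*(w)\rceil$. Then*

$$
\tau_A(w)\le t+7\log(2m)\,\big\lceil\log\min\{m,t\}\big\rceil\le t+7\log^2(2m). \tag{4.1}
$$

*Proof.* Put $h=\log(2m)$. The main work is to show that the fractional optimum can be halved at an additive cost of $7h$.

**LEMMA.** *Let $T$ be a positive integer. Let $u^0$ be a nonnegative integer vector for which $t_0=\lceil\tau_A^*(u^0)\rceil$ satisfies $T<t_0\le2T$. Then one can subtract from $u^0$ at most $t_0-T+7h$ members of $\mathcal S$ so as to leave a nonnegative vector $u$ with $\tau_A^*(u)\le T$.*

To prove the lemma, consider integer vectors $u$ with $0\le u\le u^0$. Let $\lambda(u)$ be the largest value of $b\cdot u$ over the $(0,1)$-rows, or 0 if there are none. Let $J(u)$ be the set of fractional rows with $b\cdot u>T$. Define

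$$
Z(u)=\sum_{b\in J(u)}2^{\,b\cdot u},\qquad \Phi(u)=\max\{\lambda(u),\ 1+\log Z(u)\},
$$

with $\log0=-\infty$.

Suppose $\tau_A^*(u)>T$, and put $q=\lceil\tau_A^*(u)\rceil$. Then $T+1\le q\le2T$. Moreover,

$$
q\le\Phi(u)\le q+h. \tag{4.2}
$$

For the first inequality, take a row $b$ with $b\cdot u=\tau_A^*(u)$. If it is a $(0,1)$-row, then $q=\lambda(u)$. If it is fractional, it belongs to $J(u)$, and $q<1+b\cdot u\le1+\log Z(u)$. The second inequality follows from $\lambda(u)\le q$ and $Z(u)\le m2^q$.

We show that some $a\in\mathcal S$ with $a\le u$ satisfies

$$
\Phi(u-a)\le\Phi(u)-\gamma,\qquad\text{where }\gamma=\max\Big\{\frac25,\ 1-\frac{3h}{2T}\Big\}<1. \tag{4.3}
$$

Apply Lemma 2.1 to $u$ and $q$. Every value of the random vector $a$ satisfies

$$
\lambda(u-a)\le q-1\le\Phi(u)-1.
$$

Also $J(u-a)\subseteq J(u)$. Thus (4.3) holds if $J(u)$ is empty. Otherwise write $Z=Z(u)$, and put

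$$
p_b=\frac{2^{\,b\cdot u}}{Z}\quad(b\in J(u)),\qquad \mu=\sum_{b\in J(u)}p_b\,(b\cdot u).
$$

Then $T<\mu\le q$. By convexity, $2^{-x}\le1-x/2$ for $0\le x\le1$. Since $b\cdot a$ lies in this interval and has mean $b\cdot u/q$,

$$
\mathbb E\,Z(u-a)\le\sum_{b\in J(u)}2^{\,b\cdot u}\Big(1-\frac{b\cdot u}{2q}\Big)=Z\Big(1-\frac{\mu}{2q}\Big).
$$

Fix a value of $a$ for which $Z(u-a)$ does not exceed its mean. Put $\delta=\Phi(u)-1-\log Z$, so that $\delta\ge0$. Then

$$
1+\log Z(u-a)\le\Phi(u)-\delta+\log\Big(1-\frac{\mu}{2q}\Big). \tag{4.4}
$$

We estimate the last term in two ways. First, $\mu>T\ge q/2$, so this term is less than $\log(3/4)<-2/5$. Hence the right side of (4.4) is at most $\Phi(u)-2/5$.

Second, a probability distribution on at most $m$ points has entropy at most $\log m$. Therefore

$$
\mu=\log Z+\sum_{b\in J(u)}p_b\log p_b\ge\log Z-\log m.
$$

Together with (4.2), this gives

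$$
0\le q-\mu\le\Phi(u)-\log Z+\log m=\delta+h.
$$

Now $\log(1+x)\le3x/2$ for $x\ge0$. Using also $q\ge2$ and $q>T$, we obtain

$$
\log\Big(1-\frac{\mu}{2q}\Big)=-1+\log\Big(1+\frac{q-\mu}{q}\Big)\le-1+\frac{3(\delta+h)}{2q}\le-1+\delta+\frac{3h}{2T}.
$$

Hence the right side of (4.4) is also at most $\Phi(u)-1+3h/(2T)$. This proves (4.3).

Starting from $u^0$, apply (4.3) as long as the fractional optimum exceeds $T$. Suppose an $N$-th step is taken. By (4.2), the potential was at most $t_0+h$ at the start, and is at least $T+1$ just before that step. Thus

$$
(N-1)\gamma\le t_0-T+h-1,
$$

and so $N\gamma\le t_0-T+h$. Since $t_0-T\le T$, $1-\gamma\le3h/(2T)$ and $1/\gamma\le5/2$,

$$
N\le(t_0-T)+(t_0-T)\frac{1-\gamma}{\gamma}+\frac h\gamma\le(t_0-T)+\frac{15}{4}h+\frac52h\le t_0-T+7h.
$$

The lemma follows.

We return to the theorem. Let $r=\min\{m,t\}$. Applying Lemma 2.2 with the integers $t,t-1,\dots,r+1$ in turn, we subtract $t-r$ members of $\mathcal S$ and leave a vector whose fractional optimum is at most $r$.

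Let $k=\lceil\log r\rceil$. Put $r_k=r$, and $r_j=2^j$ for $0\le j<k$. Then $r_0=1$, and $r_{j-1}<r_j\le2r_{j-1}$ for $1\le j\le k$. For $j=k,\dots,1$, the lemma with $T=r_{j-1}$ takes the fractional optimum from at most $r_j$ to at most $r_{j-1}$. It uses at most $r_j-r_{j-1}+7h$ members of $\mathcal S$, and none if the optimum is already at most $r_{j-1}$.

The vector that remains has fractional optimum at most 1, so it is itself a member of $\mathcal S$. The total number of members used is at most

$$
(t-r)+(r-1)+7hk+1=t+7hk.
$$

Finally, $k\le\log(2m)$. This proves Theorem 4.1. ∎

The proof uses less than the full anti-blocking relation. Let $B$ be any nonnegative matrix such that $a\cdot b\le1$ for all rows $a$ of $A$ and $b$ of $B$, and suppose $m\ge1$ of its rows are not $(0,1)$-vectors. Assume only that the min-max equality holds after rounding, and only below the given demand:

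$$
\lceil\tau_A^*(u)\rceil=\big\lceil\max_b\ b\cdot u\big\rceil\qquad\text{for all integer } u \text{ with } 0\le u\le w. \tag{4.5}
$$

For such a $u$, every positive integer $q\ge\max_b b\cdot u$ still satisfies $u/q\in P$. This is the only consequence of (2.1) and (2.2) needed in Lemmas 2.1 and 2.2 and in the proof above. Those arguments therefore apply with $\max_b b\cdot u$ in place of $\tau_A^*(u)$, and (4.1) holds under (4.5). For $w=\mathbf 1$, this hypothesis involves $(0,1)$-demands only.

## 5. THE REVERSED PAIR

When $m=0$, the matrices $A$ and $B$ play the same role. For $m>0$ they do not, and covering by the rows of $B$ obeys a different bound. Note that $\tau_B^*(w)$ is an integer, by (2.2).

**THEOREM 5.1.** *For every $w$, we have $\tau_B(w)\le\tau_B^*(w)+\max\{m-1,0\}$.*

*Proof.* We use induction on $\alpha=\tau_B^*(w)$. If $\alpha=0$, then $w=0$. Suppose $\alpha\ge1$, and let $y$ be an optimal solution of (1.1) for $B$.

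If $y$ is supported on the fractional rows, then $m\ge1$. Rounding up the components of $y$ gives an integer cover of size less than $\alpha+m$, and hence at most $\alpha+m-1$.

Otherwise $y_b>0$ for some $(0,1)$-row $b$, and Fulkerson's step applies. By complementary slackness, $a\cdot b=1$ for every $a\in\mathcal S$ with $a\cdot w=\alpha$. Hence $a\cdot w-a\cdot b\le\alpha-1$ for all $a\in\mathcal S$.

Let $w'$ be the positive part of $w-b$. The maximum of $a\cdot w'$ over $\mathcal S$ is attained by some $a$ that vanishes outside the support of $w'$. For this $a$, we have $a\cdot w'=a\cdot w-a\cdot b$. Thus $\tau_B^*(w')\le\alpha-1$. Since $\tau_B(w)\le1+\tau_B(w')$, induction completes the proof. ∎

## 6. COMBINATORIAL EXAMPLES

The first two examples test the sharpness of the theorems. The third translates them into statements about graph coloring.

**Example 1. (Vertex covers).** Let $A_1$ be the vertex-edge incidence matrix of $K_4$, with rows indexed by vertices. For any graph, an extreme point of the fractional matching polytope consists of vertex-disjoint edges of weight 1 and odd circuits of weight $1/2$ [1]. For $K_4$, the maximal extreme points are therefore the three perfect matchings and the four triangles of weight $1/2$. Hence $m\le4$, and

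$$
\tau_{A_1}^*(\mathbf 1)=2,\qquad\tau_{A_1}(\mathbf 1)=3.
$$

Thus Theorem 3.1 does not extend to four fractional rows.

Now let $A$ be block diagonal with $r$ blocks $A_1$. The polytope $\{x\ge0:Ax\le\mathbf 1\}$ is a product, so $B$ has at most $7^r$ rows. We have $\tau_A^*(\mathbf 1)=2r$ and $\tau_A(\mathbf 1)=3r$. Consequently, for every $m\ge7$, a loss of $\lfloor\log_7m\rfloor$ occurs with at most $m$ fractional rows.

The fractional optimum in these examples is at most $\log m$. In that range, the first bound of (4.1) gives a loss of $O(\log m\,\log\log m)$, so it is within a factor $O(\log\log m)$ of the truth.

**Example 2. (Loss for the reversed pair).** Let the rows of $A$ be the incidence vectors of the four 3-subsets of $\{1,2,3,4\}$ and of the set $\{1,5,6\}$. We claim that $P$ consists of the vectors $x\ge0$ satisfying

$$
\begin{aligned}
x_1&\le1,\\
x_i+x_j&\le1 &&(i=2,3,4;\ j=5,6),\\
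\tfrac13(x_1+x_2+x_3+x_4+2x_j)&\le1 &&(j=5,6).
\end{aligned} \tag{6.1}
$$

The rows of $A$ satisfy (6.1). Conversely, let $x\ge0$ satisfy (6.1), and put

$$
\theta=\max\{x_5,x_6\},\qquad z=(\max\{x_1-\theta,0\},x_2,x_3,x_4,0,0).
$$

The components of $z$ lie in $[0,1-\theta]$. Their sum is at most $3(1-\theta)$: this follows from the last line of (6.1) if $x_1\ge\theta$, and from $z_1=0$ otherwise. The polytope $\{\xi\in[0,1]^4:\mathbf 1\cdot\xi\le3\}$ has integer vertices, so $z\in(1-\theta)P$. Since $x\le z+\theta(1,0,0,0,1,1)$, it follows that $x\in P$.

The rows of $B$ are therefore among those of (6.1), and $m\le2$. We have $\tau_B^*(\mathbf 1)=3$. On the first four columns, each $(0,1)$-row of (6.1) has sum 1 and each fractional row has sum $4/3$. A cover of $\mathbf 1$ by at most three rows must thus consist of three fractional rows. But then one of columns 5 and 6 receives at most $2/3$. Hence $\tau_B(\mathbf 1)\ge4$, and Theorem 5.1 is sharp for $m=2$.

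Next take $r$ copies of this example on disjoint sets of columns. Let the rows of $A$ be all concatenations of one row from each copy. Then $P$ is a product, and $B$ is block diagonal with at most $2r$ fractional rows. We have $\tau_B^*(\mathbf 1)=3r$ and $\tau_B(\mathbf 1)\ge4r$. Thus a loss of $\lfloor m/2\rfloor$ occurs with at most $m$ fractional rows.

**Example 3. (Colorings of graphs).** Let the rows of $A$ be the incidence vectors of the stable sets of a graph $G$. Then $P$ is the stable set polytope, and the $(0,1)$-rows of $B$ are cliques. Hence $m$ counts the facets of $P$ other than nonnegativity and clique facets. The numbers $\tau_A(w)$ and $\tau_A^*(w)$ are the weighted chromatic number $\chi(G,w)$ and its fractional version $\chi_f(G,w)$. Theorems 3.1 and 4.1 give

$$
\begin{aligned}
\chi(G,w)&=\lceil\chi_f(G,w)\rceil &&\text{if } m\le3,\\
\chi(G,w)&\le\lceil\chi_f(G,w)\rceil+7\log^2(2m) &&\text{if } m\ge1.
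\end{aligned}
$$

The second inequality can also be read as a lower bound on the number of facets. If $\chi(G,w)\ge\lceil\chi_f(G,w)\rceil+g$ for some $w$ and some $g\ge1$, then the stable set polytope has at least $2^{\sqrt{g/7}-1}$ facets that are neither nonnegativity nor clique facets.

A logarithmic loss occurs for graphs as well. For a pentagon, $B$ has six rows: the five edges and $\tfrac12\mathbf 1$. For the join of $2r$ pentagons, the matrix of maximal stable sets is block diagonal, so $m\le6^{2r}$. Its chromatic number is $6r$, and its fractional chromatic number is $5r$.

We leave open whether the term $7\log^2(2m)$ in (1.2) can be replaced by $O(\log m)$.
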